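# The Random Assignment Problem beyond Submodular Constraints on Goods: A Dichotomy for Envy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujishige, Sano, and Zhan (2018) proved that an ordinally efficient and envy-free random assignment exists whenever the available vectors of goods are the integral bases of a polymatroid. We determine what can be guaranteed without submodularity. We allow any finite set of available vectors with a common total. Preferences are strict, every outcome of the lottery must be feasible, and envy is measured multiplicatively in the sense of stochastic dominance. We prove the following.

1. Under every such constraint, the leximin form of the probabilistic serial (PS) solution is ordinally efficient and envy-free up to a factor of 2.
2. No mechanism does better. For every α < 2 there is a problem with unit demands and free disposal in which no ordinally efficient lottery is envy-free up to the factor α.
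3. Consider a class of constraints that contains the choice between two goods and is closed under renaming goods, taking sums, and fixing the amount of a good. Its best factor is 1 if all its members are polymatroidal, and exactly 2 otherwise.
4. For a single family of sets of goods and unit demands, the leximin solution is envy-free for all populations and preferences if and only if the family consists of the bases of a matroid.

**Key Words and Phrases:** Random assignment, probabilistic serial mechanism, ordinal efficiency, envy-freeness, polymatroids, maximal domain

## 1 INTRODUCTION

When indivisible goods are distributed without payments, a lottery can treat agents fairly although no single allocation does. For a fixed stock of goods, the probabilistic serial (PS) mechanism of Bogomolnaia and Moulin [5] finds a lottery that is both ordinally efficient and envy-free, using only the agents' rankings. Fujishige, Sano, and Zhan [12] sought the most general setting in which this remains possible. They let the stock itself be chosen from a set of available vectors, and obtained both properties when this set is polymatroidal.

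Their result leaves two questions. Is submodularity needed for efficiency and fairness to be compatible, or only for one method of achieving them? If it is needed, how much fairness is lost without it? We answer these questions for strict preferences and lotteries all of whose outcomes are feasible. Call a lottery *α-envy-free* if no agent values the share of another at more than α times her own, per unit of demand, under any nonnegative utilities consistent with her ranking.

1. For arbitrary constraints on goods and arbitrary demands, the leximin form of the PS solution is ordinally efficient and 2-envy-free (Theorem 5.2).
2. For every α < 2 there is a problem that has no ordinally efficient α-envy-free lottery (Theorem 6.1). This is the main technical result. It assumes nothing about the mechanism, incentives, or computation.
3. Call a class of constraints *closed* if it contains the choice between two goods and is closed under renaming, sums, and fixing the amount of a good. The best factor for a closed class is 1 if the class is polymatroidal and 2 otherwise (Theorem 7.2). Thus the constraints of [12] form the unique largest closed class on which any factor below 2 can be guaranteed.
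4. For the leximin solution with unit demands and unit supplies, no closure assumption is needed. It is always envy-free exactly when the available sets are the bases of a matroid (Theorem 5.4).

Section 2 presents two small examples. Sections 3 and 4 contain preliminaries, the model, and a comparison with earlier work. Section 5 treats the leximin solution, Section 6 proves the lower bound, and Section 7 proves the dichotomy. We close with some remarks in Section 8.

## 2 MOTIVATION AND EXAMPLES

In both examples each agent receives exactly one good, and an allocation is written as the list of goods given to agents 1, 2, and so on. Formal definitions follow in Section 4.

*Example 2.1.* The available sets are $\{a,b\}$ and $\{c,d\}$, and the preferences are

$$1:\ a\succ c\succ b\succ d,\qquad 2:\ c\succ a\succ d\succ b .$$

If the agents eat subject only to feasibility of the expected supply, agent 1 obtains half of $a$ and half of $b$. No lottery does this, because $\{a,b\}$ would be supplied only half of the time.

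If we insist on a lottery and give both agents the largest possible common chance of their first choices, we must use $(a,b)$ and $(d,c)$ with probability $1/2$ each. Agent 1 then obtains one of her three best goods with probability $1/2$, whereas agent 2 obtains one of those goods with certainty. This is envy by a factor of 2.

Here another lottery avoids envy: use $(a,b)$ and $(b,a)$ with probability $1/2$ each. It is also ordinally efficient. Indeed, a lottery at least as good for both agents must use $(a,b)$ with probability exactly $1/2$. The rest of the time it must give $a$ or $c$ to agent 2 without giving $d$ to agent 1, which leaves only $(b,a)$.

Hence a failure of eating does not by itself prove an impossibility. In the next example every method fails.

*Example 2.2.* The available multisets are $\{a_1,b_1,b_1\}$, $\{a_2,b_2,b_2\}$, and $\{a_3,a_3,b_3\}$. The preferences are

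$$
\begin{aligned}
1&:\ a_1\succ a_2\succ b_1\succ a_3\succ b_2\succ b_3,\\
2&:\ a_1\succ a_3\succ b_3\succ a_2\succ b_2\succ b_1,\\
3&:\ a_3\succ a_2\succ b_2\succ a_1\succ b_1\succ b_3 .
\end{aligned}
$$

Consider an envy-free lottery, and let $P(i,e)$ be the probability that agent $i$ receives $e$. The sum $P(i,a_k)+P(i,b_k)$ is the probability of the $k$th multiset and does not depend on $i$. By looking at the top one, three, and five goods of agent 1, we get $P(1,a_k)\ge P(i,a_k)$ for all $i$ and $k$. Everyone prefers $a_k$ to $b_k$ and nobody envies agent 1, so all these inequalities are equalities.

The same matrix $P$ is therefore obtained by drawing a multiset and distributing it uniformly at random. However, each multiset has an allocation that can be improved for all three agents:

$$(b_1,b_1,a_1)\to(a_2,b_2,b_2),\quad (b_2,a_2,b_2)\to(a_3,b_3,a_3),\quad (a_3,a_3,b_3)\to(b_1,a_1,b_1).$$

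So $P$ is not ordinally efficient.

Section 6 shows that the full factor 2 of Example 2.1 can be made unavoidable.

## 3 DEFINITIONS AND PRELIMINARIES

Let $E$ be a finite set of types of goods. For $x\in\mathbb R^E$ and $X\subseteq E$ write $x(X)=\sum_{e\in X}x(e)$, and let $\chi_e$ be the unit vector of $e$. We identify subsets of $E$ with their characteristic vectors.

A *supply set* is a nonempty finite set $\mathbf B\subseteq\mathbb Z_{\ge0}^E$ whose members have a common total $x(E)=r(\mathbf B)$. A variable total can be represented by adding a null good. We call $\mathbf B$ *polymatroidal* if

$$\mathbf B=\{x\in\mathbb Z_{\ge0}^E\mid x(X)\le\rho(X)\ (\forall X\subseteq E),\ x(E)=\rho(E)\}$$

for an integer-valued monotone submodular function $\rho$ with $\rho(\emptyset)=0$. We use the following standard facts (see [11] and [18, Chapter 4]).

**THEOREM 3.1.** *A supply set $\mathbf B$ is polymatroidal if and only if it has the following property.*

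(EX) *For all $x,y\in\mathbf B$ and $e$ with $x(e)>y(e)$, there is $f$ with $x(f)<y(f)$ and $x-\chi_e+\chi_f\in\mathbf B$.*

*Moreover, the Minkowski sum of two polymatroidal sets is polymatroidal.*

For families of sets, (EX) is the base axiom of matroids. By matroid duality it is then equivalent to the following: for all $X,Y\in\mathbf B$ and $a\in Y\setminus X$, there is $c\in X\setminus Y$ with $(X\setminus\{c\})\cup\{a\}\in\mathbf B$.

A class $\mathcal C$ of supply sets is *closed* if it has the following three properties.

- (C1) It contains $\{\chi_a,\chi_b\}$ and is closed under bijective renaming of goods.
- (C2) If $\mathbf B_1,\mathbf B_2\in\mathcal C$, then their *sum* $\{x_1+x_2\mid x_1\in\mathbf B_1,\ x_2\in\mathbf B_2\}$ belongs to $\mathcal C$. The ground sets may overlap, and missing coordinates are read as zero.
- (C3) If $\mathbf B\in\mathcal C$, then every nonempty *slice* $\{x|_{E\setminus\{e\}}\mid x\in\mathbf B,\ x(e)=k\}$ belongs to $\mathcal C$.

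A sum pools the output of two suppliers. A slice commits the supplier to produce exactly $k$ units of $e$ for use elsewhere. Slices preserve (EX), so the polymatroidal sets form a closed class by Theorem 3.1.

We also need a consequence of the max-flow min-cut theorem.

**LEMMA 3.2.** *Let $\xi$ and $\eta$ be random variables with values in finite sets $I$ and $J$, and let $\Gamma\subseteq I\times J$. Then one of the following holds.*

(a) *There are $X\subseteq I$ and $Y\subseteq J$ such that every $(a,b)\in\Gamma$ has $a\in X$ or $b\in Y$, and*
$$\Pr[(\xi,\eta)\in\Gamma]=\Pr[\xi\in X]+\Pr[\eta\in Y].$$

(b) *There is a pair $(\xi',\eta')$ with the same two marginal distributions such that*
$$\Pr[(\xi',\eta')\in\Gamma,\ \eta'=b]\ \ge\ \Pr[(\xi,\eta)\in\Gamma,\ \eta=b]\qquad(\forall b\in J),$$
*with strict inequality for some $b$.*

(Proof) Join a source to each $a\in I$ with capacity $\Pr[\xi=a]$, and join each $b\in J$ to a sink with capacity $\Pr[\eta=b]$. Give the arcs in $\Gamma$ infinite capacity. The joint distribution restricted to $\Gamma$ defines a flow. If this flow is maximum, a minimum cut gives (a).

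Otherwise augment it along a simple path. The flow increases on one sink arc and decreases on none. The unused capacities at the source and at the sink have equal totals. Pairing them arbitrarily extends the new flow to a joint distribution satisfying (b). □

## 4 DESCRIPTION OF THE PROBLEM

### 4.1 Model description

We use the model of [12] with an arbitrary supply set $\mathbf B$. There is a set $N$ of $n$ agents. Agent $i$ has a positive integer demand $d(i)$, and $r(\mathbf B)\le d(N)$. An *allocation* is a nonnegative integral $N\times E$ matrix $\varphi$ whose rows satisfy

$$\varphi_i(E)\le d(i)\quad(\forall i\in N),\qquad \sum_{i\in N}\varphi_i\in\mathbf B .$$

Let $\mathbf A$ be the set of allocations. A *lottery* is a probability distribution on $\mathbf A$. Its mean $P\in\operatorname{Conv}(\mathbf A)$ is an *expected allocation*, with rows $P_i$.

**THEOREM 4.1** ([12, Corollary 4.2]). *If $\mathbf B$ is polymatroidal, then $\operatorname{Conv}(\mathbf A)$ consists of all nonnegative matrices $P$ with $P_i(E)\le d(i)$ for all $i$ and $\sum_iP_i\in\operatorname{Conv}(\mathbf B)$.*

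This applies in particular when $\mathbf B$ has a single member. Example 2.1 shows that it fails for general supply sets.

### 4.2 Ordinal efficiency and envy

Each agent $i$ has a strict linear order $\succ_i$ on $E$. An *upper set* of $i$ consists of her $k$ best goods, for some $k\ge1$. An expected allocation $Q$ *dominates* $P$ if $Q\ne P$ and $Q_i(U)\ge P_i(U)$ for every agent $i$ and every upper set $U$ of $i$. We call $P$ *ordinally efficient* if no $Q\in\operatorname{Conv}(\mathbf A)$ dominates it.

For $\alpha\ge1$, we call $P$ *α-envy-free* if

$$\frac{P_j(U)}{d(j)}\ \le\ \alpha\,\frac{P_i(U)}{d(i)}\qquad\text{for all }i,j\in N\text{ and all upper sets }U\text{ of }i. \tag{1}$$

The case $\alpha=1$ is the normalized envy-freeness of [12], which we simply call *envy-freeness*. The nonnegative utility functions that weakly decrease along $\succ_i$ are the nonnegative combinations of indicators of upper sets of $i$. Hence (1) agrees with the description in Section 1.

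### 4.3 Brief historical remarks

- (a) Budish et al. [6] extended PS to hierarchies of quotas, and Fujishige, Sano, and Zhan [12, 13] extended it to polymatroids. The necessity result in [6] concerns the decomposition of all fractional assignments. Ours concerns the existence of even one efficient and fair lottery.
- (b) The solution studied in Section 5 is not new. Bogomolnaia [4] described PS by a leximin criterion. Aziz and Stursberg [2], Balbuzanov [3], and Aziz and Brandl [1] developed serial rules for general feasible sets. For convex feasible sets, [1] proves ordinal efficiency and the leximin characterization. We know of no earlier bound on the envy of this solution under arbitrary constraints on goods.
- (c) The closest impossibility is due to Kawase, Sumita, and Yokoi [17]. They showed that ordinal efficiency and exact envy-freeness can conflict when agents receive several items subject to matroid constraints on their own bundles. Our impossibilities have unit demands and constrain only the total supply, and we obtain the optimal factor.
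- (d) Both properties can be achieved if the constraints need hold only in expectation or approximately [19, 20, 21]. With known cardinal utilities, exactly feasible lotteries exist that are efficient and envy-free for those utilities [7, 9]. The factor 2 thus arises from requiring exact feasibility together with fairness for all utilities consistent with the rankings.
- (e) Multiplicative envy has been studied for other rules. Maximizing Nash welfare gives a factor 2 for known utilities [14, 22], and the exchange argument of Theorem 5.2 is in a similar spirit. Connor et al. [8] determined the factor for random serial dictatorship in the ordinary assignment problem.
- (f) Theorem 7.2 is a maximal domain theorem in the tradition of Gul and Stacchetti [15]. Imamura and Kawase [16] proved one for generalized matroids, concerning efficient, individually rational, and strategy-proof mechanisms with endowments. The idea of Lemma 7.1, that a failure of an exchange axiom allows a variable to be copied, comes from Feder's work on Boolean constraint systems [10].

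## 5 FINDING AN ORDINALLY EFFICIENT ALLOCATION WITH BOUNDED ENVY

For an agent $i$ and an upper set $U$ of $i$, put $\theta_{i,U}(P)=P_i(U)/d(i)$. The *serial solution* is the $P\in\operatorname{Conv}(\mathbf A)$ for which the list of all these numbers, sorted increasingly, is lexicographically largest [1, 4].

It exists by compactness. It is unique, because $\theta(P)$ determines $P$ and the midpoint of two different maximizers would be better than both. It is ordinally efficient, because domination raises some entry of $\theta$ and lowers none.

**LEMMA 5.1.** *Let $P$ be the serial solution and $t=\theta_{i,U}(P)$. There is no $Q\in\operatorname{Conv}(\mathbf A)$ such that $\theta_{i,U}(Q)>t$ and $\theta_{j,V}(Q)\ge\theta_{j,V}(P)$ whenever $\theta_{j,V}(P)\le t$.*

(Proof) Otherwise pass from $P$ to $P+\varepsilon(Q-P)$ for a small $\varepsilon>0$. The entries above $t$ remain above $t$. None of the other entries falls, and one of them rises. This contradicts the choice of $P$. □

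### 5.1 Arbitrary constraints

**THEOREM 5.2.** *For every supply set, all demands, and all preferences, the serial solution is ordinally efficient and 2-envy-free.*

(Proof) Only the bound on envy remains to be shown. Draw an allocation from a lottery whose mean is the serial solution $P$. Place the goods of each agent $h$ in $d(h)$ slots, leaving any remaining slots empty. Choose one of her slots uniformly at random and let $\xi_h$ be its content. Then $\Pr[\xi_h\in X]=P_h(X)/d(h)$ for all $X\subseteq E$.

Fix distinct agents $i,j$ and an upper set $U$ of $i$, and put $t=\theta_{i,U}(P)$. Let $V$ be the largest upper set of $j$ with $\theta_{j,V}(P)\le t$, or $V=\emptyset$ if there is none. Consider the event

$$\xi_j\in U\setminus V,\qquad \xi_i\notin U .$$

Suppose it has positive probability. Exchange the contents of the two chosen slots whenever it occurs. This preserves feasibility. No entry of agent $i$ falls, and $\theta_{i,U}$ rises. Agent $j$ gives up only goods outside $V$, so none of her entries of value at most $t$ falls. This contradicts Lemma 5.1.

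The event therefore has probability zero, and

$$\frac{P_j(U)}{d(j)}=\Pr[\xi_j\in U]\le\Pr[\xi_i\in U]+\Pr[\xi_j\in V]\le2t .\qquad\square$$

The theorem also covers combinatorial assignment with arbitrary strict rankings of bundles. Let $E$ be the set of bundles, including the empty one, and take unit demands. Let $\mathbf B$ consist of the multisets of $n$ bundles that together respect the capacities. We obtain a 2-envy-free lottery that never exceeds a capacity and is ordinally efficient among all lotteries over feasible allocations.

### 5.2 Exact envy-freeness

The following is the existence theorem of [12] in leximin form. We include a proof for completeness.

**PROPOSITION 5.3.** *If $\mathbf B$ is polymatroidal, the serial solution is envy-free.*

(Proof) With the notation above, suppose $P_j(U)/d(j)>t$. Then $P(j,e)>0$ for some $e\in U\setminus V$. Since $t<1$, either $P_i(E)<d(i)$ or $P(i,f)>0$ for some $f\notin U$. Move a small amount of $e$ from $j$ to $i$, and in the second case move the same amount of $f$ from $i$ to $j$. The result is in $\operatorname{Conv}(\mathbf A)$ by Theorem 4.1, contrary to Lemma 5.1. □

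For families of sets the converse holds as well.

**THEOREM 5.4.** *Let $\mathbf B$ be a nonempty family of $r$-element subsets of $E$. The serial solution is envy-free for all $n\ge r$ and all preferences of $n$ agents with unit demands if and only if $\mathbf B$ is the family of bases of a matroid.*

(Proof) Sufficiency follows from Proposition 5.3. Suppose $\mathbf B$ is not a family of bases. Then there are $X,Y\in\mathbf B$ and $a\in Y\setminus X$ such that $(X\setminus\{c\})\cup\{a\}\notin\mathbf B$ for all $c\in X\setminus Y$. Choose them with $|X\cap Y|$ maximum. Put

$$K=X\cap Y,\qquad C=X\setminus Y,\qquad k=|K|,\qquad s=|C|.$$

Then $s\ge2$. Moreover, the maximality of $|X\cap Y|$ gives

$$Z\in\mathbf B,\quad Z\supseteq K\cup\{a\}\quad\Longrightarrow\quad Z\cap C=\emptyset , \tag{2}$$

since otherwise $Z$ could replace $Y$.

Take an agent $0$ with first choice $a$, and for each $c\in C$ an agent $i_c$ with first choice $c$. For each $(e,c)\in K\times C$ take two *auxiliary* agents whose rankings begin with $e\succ c$. Complete all rankings arbitrarily. There are $1+s+2ks\ge r$ agents. Put

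$$t_0=\frac1{2s},\qquad t=\frac{s+k}{2s(1+k)} .$$

Then $t_0<t\le1/2$ and

$$t+2k(t-t_0)=1-t. \tag{3}$$

Consider the following lottery.

- With probability $t$, supply $Y$. Give $a$ to agent $0$, and give each $e\in K$ to a uniformly chosen agent among the $2s$ who rank it first. Give the other $s-1$ goods to distinct agents $i_c$.
- With probability $1-t$, supply $X$. Conditionally on this, agent $i_c$ receives $c$ with probability $t/(1-t)$. An auxiliary agent for $(e,c)$ receives $e$ with probability $t_0$ and $c$ with probability $(t-t_0)/(1-t)$.

In the second case the column sums on $X$ are 1 by (3), and the row sums are at most $t/(1-t)\le1$. So this case can be implemented by Theorem 4.1. In the resulting lottery the first entries of the auxiliary agents equal $t_0$, and all other entries of $\theta$ are at least $t$.

Now take any lottery realizing the serial solution $P$. All entries of $\theta(P)$ are at least $t_0$. Since there is at most one unit of each good, the first entries of the auxiliary agents equal $t_0$, and $K$ is always supplied. Comparison with the lottery above then shows that all other entries of $\theta(P)$ are at least $t$.

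Hence agent $0$ receives $a$ with probability at least $t$. By (3), each $c\in C$ goes to the other agents with probability at least $1-t$. By (2) these two events are disjoint, so both bounds are equalities. Whenever agent $0$ does not receive $a$, the supplied set is $X$ and all of it goes to the other agents. Thus $P_0(E)=t$.

Every other agent $j$ has $P_j(X)\ge t$. These agents also share an expected amount $(s-1)t>0$ of goods outside $X\cup\{a\}$. So some $j$ has $P_j(E)>P_0(E)$, and agent $0$ envies her. □

## 6 OPTIMALITY OF THE FACTOR TWO

**THEOREM 6.1.** *For every $\alpha\in[1,2)$ there is a problem with unit demands and strict preferences in which no ordinally efficient expected allocation is α-envy-free. Its supply set satisfies $r(\mathbf B)=n$ and allows free disposal: any supplied unit may be replaced by a null good $o$.*

The idea is as follows. Agents sit at the vertices of a tree and receive goods of various levels. When the levels of a parent and a child have a large enough sum, the child can receive a *marked* version of her good at no extra cost. Ordinal efficiency forces the lottery to correlate the two levels so that this happens as often as possible. The parent, however, envies marked goods. If her envy is below 2, a certain tail estimate must improve repeatedly as we go down the tree. A second group of agents, arranged in a path, makes this impossible.

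### 6.1 The construction

Put $\beta=(2/\alpha)^{1/3}$, so that $1<\beta<2$. Choose a power of two $\Delta\ge4$ with

$$\beta^{\Delta/4}>16\Delta^6, \tag{4}$$

and write $L=\Delta^2=2^H$.

**Agents.** The *tree agents* are the vertices of a complete rooted tree of depth $\Delta$ in which every non-leaf has $\Delta/4$ children. The children $j$ of each vertex carry the labels $v(j)=\Delta,2\Delta,\dots,L/4$. Note that

$$2v(j)+2\Delta\le L. \tag{5}$$

The *path agents* are $R_0,\dots,R_H$, and $R_{k+1}$ is the parent of $R_k$. Tree and path agents form the set $S$ of *insiders*. Put $W=L|S|+1$. There are also $M=10W$ *outsiders*.

**Levels.** The levels of a tree agent are $0,1,\dots,L$. Those of $R_0$ are $0,1$, and those of $R_k$ for $k\ge1$ are $0,2^{k-1},2^k$. A *level vector* $\ell$ gives each insider $i$ one of her levels $\ell_i$. An insider $j$ with parent $i$ is *eligible* at $\ell$ if

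$$
\begin{cases}
\ell_i+\ell_j\ge2v(j)+2\Delta&\text{when $j$ is a tree agent},\\
\ell_i=\ell_j=2^k&\text{when }j=R_k .
\end{cases} \tag{6}
$$

The root of the tree and $R_H$ are never eligible.

**Goods.** There is a *token* good $\tau$ and a null good $o$. Each insider $i$ has a *plain* good $(i,a)$ for each of her positive levels $a$, and we read $(i,0)$ as $o$. Each non-root tree agent $j$ also has *marked* goods $(j,b)^*$ for $0\le b\le L$. Each $R_k$ with $k<H$ has one marked good $(R_k,2^k)^*$.

**Supply.** A *plan* with level vector $\ell$ consists of $W-\ell(S)$ tokens and one good for each insider $i$. This good is $(i,\ell_i)$, or optionally $(i,\ell_i)^*$ if $i$ is eligible. The number of tokens lies between 1 and $W$. The set $\mathbf B$ consists of all vectors obtained from a plan by discarding any of its goods and adding copies of $o$ to make the total $n=|S|+M$.

**Preferences.** An insider ranks her own goods by level, higher levels first. At equal levels she prefers the marked good. The last of these goods is $o$. Further goods are inserted as follows.

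- A tree agent $i$ puts $g=(R_H,L)$ immediately below $(i,L)$. For each child $j$, she puts all marked goods of $j$, in any order, immediately below $(i,v(j))$.
- For $k\ge1$, agent $R_k$ puts $(R_{k-1},2^{k-1})^*$ immediately below $(R_k,2^k)$, and puts $(R_{k-1},2^{k-1})$ immediately below $(R_k,2^{k-1})$.
- Agent $R_0$ puts $\tau$ immediately below $(R_0,1)$.

An outsider ranks $\tau$ first, then the root's goods of level at least $\Delta$ in any order, and then $o$. Every agent ranks all remaining goods below $o$.

### 6.2 Lemmas

Call an allocation *regular* with level vector $\ell$ if the following hold. Each insider $i$ receives her own good of level $\ell_i$, marked exactly when she is eligible. Exactly $W-\ell(S)$ outsiders receive a token, and the other outsiders receive $o$. Every regular allocation is feasible.

**LEMMA 6.2.** *Every Pareto efficient allocation is regular.*

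(Proof) Fix a Pareto efficient allocation and a plan from which it arises. By free disposal nobody holds a good that she ranks below $o$. In each of Steps 1–4 we change the plan to obtain a Pareto improvement. Whenever we set the level of an insider, her good in the plan becomes the plain good of that level. Agents not mentioned keep what they hold.

*Step 1: No tree agent holds a marked good of a child.* Otherwise take a maximal downward path $i_0,\dots,i_k$, with $k\ge1$, such that $i_t$ holds a marked good of $i_{t+1}$ for every $t<k$. Set the level of $i_t$ to $v(i_{t+1})$ for $t<k$, and give her the new good, which she strictly prefers. Set the level of $i_k$ to 0. By (6), the old levels satisfy

$$\sum_{t<k}v(i_{t+1})\le\sum_{t<k}\frac{\ell_{i_t}+\ell_{i_{t+1}}}2-k\Delta\le\sum_{t\le k}\ell_{i_t}-k\Delta .$$

Next consider each child $w$ of a vertex of the path that is not itself on the path. If $\ell_w<L$, raise her level by one. If $\ell_w=L$, leave her good unchanged; she remains eligible by (5). These increases total at most $(k+1)\Delta/4\le k\Delta/2$, so at least one additional token is available. Raising the level of $w$ preserves the eligibility of her children. Hence the new plan is valid.

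It remains to compensate the holders of removed goods. The old goods of $i_1,\dots,i_k$ were held by agents who are now better off. By maximality of the path, the old good of $i_0$, if not null, was either unassigned or held by an outsider. In the latter case give that outsider the additional token. Again by maximality, a removed non-null good of a child $w$ could only have been held by $w$. If so, she takes her new and better good.

*Step 2: No outsider holds a non-null good of the root.* Such a good has level at least $\Delta$. Set the root's level to 0 and treat its children as in Step 1, at a cost of at most $\Delta/4$. Give an additional token to the outsider.

*Step 3: No tree agent holds $g$.* Suppose $i$ does. By Steps 1 and 2, her own good is null or unassigned. Set her level to $L$, give her $(i,L)$, and set the level of $R_H$ to 0. The sum of levels does not increase. Eligible children of $i$ remain eligible, and $R_{H-1}$ was not eligible. So the new plan is valid.

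*Step 4: Every path agent holds her own good or $o$.* Otherwise let $R_k$ be a counterexample with $k$ largest. Her own good is null or unassigned, by Step 3 and the choice of $k$.

If $k=0$, she holds a token. Remove that token, set her level to 1, and give her $(R_0,1)$.

If $k\ge1$, she holds a good of $R_{k-1}$ of level $2^{k-1}$. Set the level of $R_{k-1}$ to 0. If that good was marked, then $R_k$ had level $2^{k-1}$, and we set it to $2^k$. Otherwise set her level to $2^{k-1}$. In both cases the sum of levels does not increase, and $R_k$ strictly prefers her new good. Agent $R_{k-2}$, if she exists, was not eligible. So the new plan is valid.

After these steps, every insider holds her own good or $o$, and every outsider holds $\tau$ or $o$. Give each insider her own good, marked if she is eligible, and hand any discarded tokens to outsiders holding $o$. This harms nobody and produces a regular allocation. By Pareto efficiency it changes nothing. □

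For the rest of this section, suppose that $P$ is ordinally efficient and α-envy-free. Fix a lottery with mean $P$. All allocations in its support are Pareto efficient, hence regular, so it defines a random level vector $\ell$. For insiders $i$ and $j$ put

$$G_i(a)=\Pr[\ell_i\ge a],\qquad \mu_j=\Pr[j\text{ is eligible}].$$

For an outsider $h$ put $q_h=P(h,\tau)$, and let $q$ be the average of these $M$ numbers. Then $Mq=\mathbb E[W-\ell(S)]$. Some outsider has $q_h\le q$. Applying (1) to her gives the last two of the following inequalities:

$$0<q\le\frac1{10},\qquad q_h\le2q\ \text{ for every outsider }h,\qquad G_{\rm root}(\Delta)\le2q. \tag{7}$$

The next lemma uses the full strength of ordinal efficiency.

**LEMMA 6.3.** *Let $j$ be an insider with parent $i$. There are a set $X$ of levels of $i$ and a set $Y$ of levels of $j$ such that every pair $(a,b)$ of levels making $j$ eligible has $a\in X$ or $b\in Y$, and*

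$$\mu_j=\Pr[\ell_i\in X]+\Pr[\ell_j\in Y].$$

(Proof) Apply Lemma 3.2 to $(\ell_i,\ell_j)$ and the relation (6). We must exclude alternative (b). Suppose it holds, and draw $(\ell'_i,\ell'_j)$ from the distribution it provides.

Draw the levels of the descendants of $j$ from their original conditional distribution given $\ell_j=\ell'_j$. Independently, draw the levels of all remaining insiders from their original conditional distribution given $\ell_i=\ell'_i$. In the resulting vector $\ell'$, every single level has its original distribution. So does the pair of levels of every parent and child other than $(i,j)$.

The number $T=W-\ell'(S)$ of tokens therefore has mean $Mq$. Given $\ell'$, distribute the tokens so that outsider $h$ receives one with probability $Tq_h/(Mq)$. These probabilities sum to $T$ and are at most $2W/M<1$ by (7). So this is possible, by Theorem 4.1 with a single type of good. Complete the result to a regular allocation with level vector $\ell'$.

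Every agent other than $j$ now has the same expected allocation as before. Agent $j$ has the same distribution of levels. At each level she receives the marked good at least as often as before, and at some level strictly more often. The new lottery dominates $P$, a contradiction. □

**LEMMA 6.4.** *Let $j$ be a child of a tree agent $i$, and suppose $\alpha G_i(v(j))<1$. Then there are $a,b\in\{1,\dots,L\}$ with*

$$a+b\le2v(j)+2\Delta+1,\qquad G_i(a)+G_j(b)\le\alpha\,G_i(v(j)).$$

(Proof) Let $U$ be the smallest upper set of $i$ containing all marked goods of $j$. Regularity gives $P_i(U)=G_i(v(j))$ and $P_j(U)=\mu_j$. Hence $\mu_j\le\alpha G_i(v(j))<1$.

Take $X$ and $Y$ from Lemma 6.3. Since $\mu_j<1$, neither contains all levels. Let $a-1$ be the largest level outside $X$, and $b-1$ the largest level outside $Y$. Then $G_i(a)+G_j(b)\le\mu_j$. The pair $(a-1,b-1)$ does not make $j$ eligible, so $a+b\le2v(j)+2\Delta+1$. As $a,b\ge1$, inequality (5) gives $a,b\le L$. □

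**LEMMA 6.5.** *Every tree agent $i$ satisfies $G_i(L)\ge q/(4\Delta^6)$.*

(Proof) Put $u_k=\Pr[\ell_{R_k}=2^k]$, and for $k\ge1$ put $w_k=\Pr[\ell_{R_k}=2^{k-1}]$. We use (1) with $\alpha\le2$ throughout. Comparing $R_0$ with an outsider who has $q_h\ge q$ gives $u_0\ge q/2$.

For $k\ge1$ compare $R_k$ with $R_{k-1}$, using the upper sets of $R_k$ that end at $(R_{k-1},2^{k-1})$ and at $(R_{k-1},2^{k-1})^*$. This gives

$$u_{k-1}\le2(u_k+w_k),\qquad \mu_{R_{k-1}}\le2u_k .$$

By Lemma 6.3 we have $\mu_{R_{k-1}}\ge\min\{w_k,u_{k-1}\}$. Thus $u_{k-1}\le2u_k$ or $w_k\le2u_k$, and in both cases $u_{k-1}\le6u_k$. It follows that

$$u_H\ge\frac q{2\cdot6^H}\ge\frac q{2L^3}=\frac q{2\Delta^6}.$$

Finally, compare $i$ with $R_H$ on the upper set of $i$ ending at $g$. This gives $u_H\le2G_i(L)$. □

### 6.3 Proof of Theorem 6.1

For a tree agent $i$ and $a\in\{1,\dots,L\}$, define the *score*

$$\sigma(i,a)=G_i(a)\,\beta^{a/\Delta}.$$

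By (7) and Lemma 6.5,

$$\sigma({\rm root},\Delta)\le4q,\qquad \sigma(i,a)\ge\frac{q\,\beta^{a/\Delta}}{4\Delta^6}\quad\text{for all }(i,a). \tag{8}$$

We claim the following. If $i$ is not a leaf and $\sigma(i,a)\le4q$, then there is a pair $(i',a')$ with $\sigma(i',a')\le\sigma(i,a)/\beta$, where $i'$ is $i$ or a child of $i$.

Indeed, (4) and (8) imply $a<L/4$. Hence $i$ has a child $j$ with $a\le v(j)\le a+\Delta-1$. We have

$$\alpha G_i(v(j))\le\alpha G_i(a)\le8q<1 .$$

Lemma 6.4 therefore provides $b,c\in\{1,\dots,L\}$ with

$$b+c\le2a+4\Delta,\qquad G_i(b)+G_j(c)\le\alpha G_i(a).$$

By the inequality of arithmetic and geometric means and $\alpha/2=\beta^{-3}$,

$$
\sqrt{\sigma(i,b)\,\sigma(j,c)}
\ \le\ \frac{G_i(b)+G_j(c)}2\,\beta^{(b+c)/(2\Delta)}
\ \le\ \frac\alpha2\,\beta^2\,\sigma(i,a)
\ =\ \frac{\sigma(i,a)}\beta .
$$

One of $(i,b)$ and $(j,c)$ proves the claim.

Start from $({\rm root},\Delta)$ and apply the claim $\Delta$ times. This is possible because the score stays at most $4q$, each application descends at most one edge, and the leaves have depth $\Delta$. We reach a pair with score at most $4q\beta^{-\Delta}$. By (4) this is less than $q/(4\Delta^6)$, contradicting (8). Hence no such $P$ exists. □

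## 7 THE DICHOTOMY

The supply set of Section 6 was built for its purpose. We now show that it can be assembled from any one failure of the exchange property.

### 7.1 Simulating constraints

Let $\mathcal C$ be closed and $\mathbf B\in\mathcal C$. Take a good $e$, other goods $f_1,\dots,f_s$ (old or new), and nonnegative integers $k,c_1,\dots,c_s$. Form the sum of $\mathbf B$ and $c_t$ copies of $\{\chi_e,\chi_{f_t}\}$ for each $t$, and slice $e$ at $k+\sum_tc_t$.

The effect on each $x\in\mathbf B$ is to remove $k$ units of $e$ and convert all remaining units into the goods $f_t$, at most $c_t$ of them into $f_t$, in every possible way. Vectors for which this is impossible are dropped. Hence $\mathcal C$ is closed under the following operations, whenever the result is nonempty:

- *restricting* a coordinate to an interval and subtracting its lower endpoint;
- *merging* several goods into one;
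- *splitting* a good into several goods with given upper bounds;
- *linking* two goods at $k$, which means merging them and slicing the merged good at $k$.

A good that is never supplied can be removed by a slice, or added by a sum with a slice of $\{\chi_a,\chi_b\}$.

**LEMMA 7.1.** *A closed class that contains a non-polymatroidal supply set contains every supply set.*

(Proof) Let $\mathbf T_s$ be the family consisting of two disjoint $s$-element sets, called its *sides*. Copies used below have disjoint ground sets unless stated otherwise, and we form their sum before linking. Primes denote the goods of a second copy.

*Step 1: Reduction to three goods.* Let $x,y,e$ violate (EX) in a member of $\mathcal C$. Restrict each coordinate $f$ to the interval between $x(f)$ and $y(f)$. The violation persists. Now $x$ and $y$ have disjoint supports and a common total $r\ge2$, and every vector in the set is at most $x+y$.

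Merge the support of $y$ into a good $w$. Split $e$ into a good with upper bound 1, again called $e$, and a good with upper bound $x(e)-1$. Merge the latter with the rest of the support of $x$ into a good $u$.

In the coordinates $(e,u,w)$, every vector satisfies $e\le1$ and $u\le r-1$. The set contains $(1,r-1,0)$ and $(0,0,r)$. It does not contain $(0,r-1,1)$, which could only arise from an exchange excluded by the violation. Let $j$ be the least value of $w$ among the vectors with $e=0$. Then $2\le j\le r$. Restricting $u$ to $[r-j,r-1]$ gives a set $\mathbf D\in\mathcal C$ with

$$\{(0,0,j),(1,j-1,0)\}\ \subseteq\ \mathbf D\ \subseteq\ \{(0,0,j)\}\cup\{(1,j-1-t,t)\mid0\le t\le j-1\}.$$

*Step 2: $\mathbf T_2\in\mathcal C$.* First suppose $j\ge3$. In two copies of $\mathbf D$, link $e,e'$ at 1 and $w,w'$ at $j$. One copy must use $(0,0,j)$, and then the other must use $(1,j-1,0)$. The result is $\{(j-1)\chi_u,(j-1)\chi_{u'}\}$, which splits into $\mathbf T_{j-1}$. For $s\ge3$, linking two goods from opposite sides of $\mathbf T_s$ at 1 gives $\mathbf T_{s-1}$. So we obtain $\mathbf T_2$.

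Now suppose $j=2$. Split $w$ into $w_1,w_2$, each with upper bound 1. Writing sets as words, we obtain either $\{w_1w_2,\ eu\}$, which is $\mathbf T_2$, or

$$\{w_1w_2,\ eu,\ ew_1,\ ew_2\}.$$

In two copies of the latter family, link $e,e'$ at 1 and $w_1,w_1'$ at 1. The result is $\{u'w_2,\ w_2w_2',\ w_2'u\}$, which we rename $\{ab,bc,cd\}$. In two copies of this family, link $b,c'$ at 1 and $c,b'$ at 1. The only compatible choices are $ab$ with $a'b'$ and $cd$ with $c'd'$. The result is $\{aa',dd'\}$, which is $\mathbf T_2$.

*Step 3: $\mathbf T_s\in\mathcal C$ for all $s\ge1$.* The family $\mathbf T_1$ is given by (C1). Link a good on the first side of $\mathbf T_s$ with a good on the second side of $\mathbf T_2$ at 1. Then both families use their first sides or both use their second sides. This gives $\mathbf T_{s+1}$.

*Step 4: Arbitrary supply sets.* Let $\mathbf B=\{x_1,\dots,x_p\}$ have total $r$. If $r=0$, no good is ever supplied and there is nothing more to prove. Otherwise take a new good $z$. By merging goods of $\mathbf T_r$ we obtain $\{x_t,r\chi_z\}\in\mathcal C$ for each $t$. Form the sum of these $p$ sets on the common ground set $E\cup\{z\}$, and slice $z$ at $(p-1)r$. Exactly one summand then contributes its vector $x_t$, so the result is $\mathbf B$. □

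### 7.2 The best factor of a closed class

Let $\alpha(\mathcal C)$ be the infimum of the numbers $\alpha\ge1$ such that every problem with a supply set in $\mathcal C$ has an ordinally efficient α-envy-free expected allocation.

**THEOREM 7.2.** *For every closed class $\mathcal C$,*

$$
\alpha(\mathcal C)=
\begin{cases}
1&\text{if every member of $\mathcal C$ is polymatroidal},\\
2&\text{otherwise}.
\end{cases}
$$

*In both cases the serial solution attains this factor. The values are the same if only unit demands are allowed.*

(Proof) The first case is Proposition 5.3. In the second case Theorem 5.2 gives the upper bound. By Lemma 7.1, the class contains the supply set of Theorem 6.1 for every $\alpha<2$, which gives the lower bound with unit demands. □

Since the polymatroidal sets form a closed class, we have the following.

**COROLLARY 7.3.** *Fix $\alpha\in[1,2)$. The polymatroidal supply sets form the unique largest closed class on which some mechanism is ordinally efficient and α-envy-free.*

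## 8 CONCLUDING REMARKS

For random assignment with strict preferences and exactly enforced constraints on goods, we have obtained three conclusions.

1. Ordinal efficiency is always compatible with envy by a factor of at most 2, and in general with no smaller factor (Theorems 5.2 and 6.1).
2. Among closed classes, the model of Fujishige, Sano, and Zhan [12] cannot be enlarged. Admitting one non-polymatroidal constraint raises the best factor from 1 to 2 (Theorem 7.2).
3. For a single family of sets, envy-freeness of the serial solution in all unit-demand problems characterizes matroids (Theorem 5.4).

Theorem 7.2 concerns classes. It does not say that each individual non-polymatroidal set has a preference profile with no efficient envy-free lottery, and we do not know whether slices can be omitted from its hypotheses. The instances of Section 6 grow rapidly as α approaches 2, and the probabilities at which envy occurs may be small. The best factor for a given number of agents and the best additive bound on envy remain open. We have also made no claim about incentives outside the polymatroidal case.
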